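\documentclass[final,3p,times,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\biboptions{comma,square,sort&compress}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\V}{\mathfrak{V}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\begin{frontmatter}
\title{A Single-Crossing Theorem for Switching Signals and the Exact Solution of Two Periodic Fractional Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a method for proving global optimality in nonconvex periodic fractional optimal control problems (PFOCPs). Pass a periodic signal with values in $[0,1]$ through a first-order low-pass filter. We prove that the output power, as a function of the filter rate, crosses that of any pulse train with the same mean at most once. Consequently, at every duty ratio, each other nonconstant signal is outperformed by a pulse train whenever the performance index is quadratic and its spectral weight is the Stieltjes transform of a finite measure that changes sign once, from positive to negative. We use this to solve two PFOCPs of any order $0<\alpha<1$ exactly when the memory is infinite and the period is free. One is a scalar problem with a bounded input of prescribed mean. The other is the fractional Speyer--Evans benchmark with two parabolas in place of its quartic well, under an explicit bound on the control weight if $\alpha>1/2$. Their optimal values are also the best long-run averages for the classical Caputo derivative. With sliding memory, pulse trains remain exactly optimal when the period is sufficiently long and the memory length is a multiple of it. We also obtain a sharp interpolation inequality for on--off signals. It shows that equal, equally spaced intervals minimize fractional perimeter plus Riesz repulsion among periodic subsets of the line, at every density and coupling.
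\end{abstract}
\end{frontmatter}

\section{Introduction}
Periodic optimal control asks when cyclic operation of a system is better than steady operation, and which cycle is best. For ordinary differential equations, the $\pi$-test \cite{BFG} addresses the first question locally. In two state dimensions, cut-and-paste arguments show under suitable assumptions that no irregular operation beats the best steady or periodic one \cite{LM,AB}. These arguments do not reach fractional systems, whose state is an entire history. Such systems also pose a modeling difficulty, because the classical fractional derivatives (FDs) destroy periodicity \cite{Tav}.

Elgindy \cite{Elg} removed the modeling difficulty by formulating periodic fractional optimal control problems (PFOCPs) with the sliding memory FD of Bourafa et al.\ \cite{BAL}. He solved a fractional version of the Speyer--Evans benchmark \cite{ESC} numerically and listed exact solutions among the open directions. Later work on a fractional chemostat \cite{ENL} derives bang-bang controls from a maximum principle and computes the switching times numerically. In a nonconvex problem, neither a local solver nor a necessary condition excludes a better control with more switchings or with an irregular pattern.

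The closest global results come from the theory of pattern formation. Eliminating the first state and the control turns the performance index of the benchmark into the mean of
\[
\tfrac b2|D^{\alpha}x_2|^2+W(x_2)+\tfrac12|D^{-\alpha}x_2|^2,
\]
where $W$ is a double well. The first term acts as a short-range attraction and the last as a long-range repulsion. For $\alpha=1$ this is the functional of M\"uller \cite{Mul}; see also \cite{CO}. Giuliani, Lebowitz and Lieb proved periodicity of minimizers for completely monotone repulsions, first with a gradient term and even wells \cite{GLL1}, and then for two-valued functions of any mean with a fixed cost per jump \cite{GLL2}. Reggiani \cite{Reg} recently treated perimeter with Coulomb or Yukawa repulsion in dimensions up to seven, at equal volume fractions. Fractional seminorms with a prescribed number of jumps are minimized in \cite{DPS,DPPS}. In all these works the attraction is local or the number of jumps is given. For a nonlocal attraction, approximate periodicity was obtained in \cite{BEGM} when the two ranges are widely separated, and bounded critical points of fractional perimeter plus Riesz repulsion were studied in \cite{DNV}. The obstacle is one of sign. The argument of \cite{GLL2} shows that, for a given number of jumps, the regular pattern minimizes every exponential interaction. This works against regularity as soon as some of the interactions are attractive, and that is the situation created by an FD.

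This study removes the obstacle by comparing the exponential interactions with one another. The main result, Theorem \ref{thm:cross}, states that the low-pass filtered power of a periodic signal with values in $[0,1]$ crosses that of a pulse train with the same mean at most once. The reason is that the filtered power and its derivative in the filter rate are both functionals of one second-order differential equation, so an infinite-dimensional problem splits into a family of planar ones. It follows that pulse trains are optimal, at every duty ratio, for every finite-measure mixture of exponential interactions in which each attractive range is shorter than each repulsive range, provided their index has a stationary period. No small parameter is needed when the period is free. The conclusion persists for all sufficiently long prescribed periods, and the same theorem gives a sharp fractional interpolation inequality for on--off signals.

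We apply these results to two PFOCPs: a scalar problem with a constrained input, and the benchmark with two parabolic wells, not necessarily symmetric, under Condition \eqref{eq:Mb}. For infinite memory and free period we find the unique solution of each, and we prove that no aperiodic operation of the classical Caputo system does better in the long run. For sliding memory we obtain the exact structure of the solutions when the period is long and the memory length is a multiple of it, and an error bound for all other memory lengths. The benchmark with its original quartic well is not covered.

Section \ref{sec:PN} fixes the notation, and Section \ref{sec:PS} states the two PFOCPs and reduces them to a common form. Section \ref{sec:SC} proves the single-crossing theorem. Section \ref{sec:GO} derives its consequences for global optimality, which Section \ref{sec:ES} applies to the PFOCPs. Sections \ref{sec:C} and \ref{sec:FW} contain conclusions and open questions.

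\section{Preliminaries and Notations}\label{sec:PN}
\noindent\textbf{Signal Notations.} The mean of a $T$-periodic function $f$ is $\av f$, and its Fourier coefficients are $\hat f_k=\av{fe^{-i\omega_kt}}$, where $\omega_k=2\pi k/T$. The set of measurable periodic functions $v:\R\to[0,1]$, of any period, is $\V$. For $0<m<1$, $\V_m$ consists of those with mean $m$, and $\V_m^T$ of those that are also $T$-periodic. Functions equal almost everywhere are identified. A signal is \emph{on--off} if its values lie in $\{0,1\}$. The indicator function of $[0,mh]+h\Z$ is $p_{m,h}$. Its translates are the \emph{pulse trains} with duty ratio $m$ and period $h$.\\[0.5em]
\textbf{Filtered Power.} For $\kappa>0$, the mean square of the periodic solution of $y'=\kappa(v-y)$ is
\begin{equation}\label{eq:R}
R_v(\kappa)=\sum_{k\in\Z}\frac{\kappa^2}{\kappa^2+\omega_k^2}\,|\hat v_k|^2 .
\end{equation}
For a pulse train, $R_{p_{m,h}}(\kappa)=r_m(\kappa h)$, where
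\[
r_m(s)=m^2+2\sum_{k\ge1}\frac{s^2}{s^2+4\pi^2k^2}\,\frac{\sin^2\pi km}{\pi^2k^2}.
\]
We put $\psi_m(s)=s\,r_m'(s)$. The function $r_m$ increases from $m^2$ to $m$, and termwise differentiation gives
\begin{equation}\label{eq:psi}
0<\psi_m(s)\le1,\qquad |s\,\psi_m'(s)|<2\psi_m(s).
\end{equation}
\textbf{Fractional Derivatives.} Throughout, $0<\alpha<1$. The FD with sliding memory length $L$ \cite{BAL,Elg} is
\[
D_L^\alpha f(t)=\frac1{\Gamma(1-\alpha)}\int_0^L\tau^{-\alpha}f'(t-\tau)\,d\tau .
\]
It multiplies $\hat f_k$ by $d_L(\omega_k)$, where
\[
d_L(\omega)=\frac{i\omega}{\Gamma(1-\alpha)}\int_0^L\tau^{-\alpha}e^{-i\omega\tau}\,d\tau .
\]
We allow $L=\infty$, which gives the Weyl derivative with $d_\infty(\omega)=(i\omega)^\alpha$. Since $\tau^{-\alpha}$ is positive and decreasing, integration by parts yields
\begin{equation}\label{eq:dL}
\Re\, d_L(\omega)\ge0,\qquad |d_L(\omega)-d_\infty(\omega)|\le\frac{2L^{-\alpha}}{\Gamma(1-\alpha)} .
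\end{equation}
Periodic states and controls are square integrable over a period, and the state equations are imposed on their Fourier coefficients.\\[0.5em]
\textbf{Constants and Measures.} The letters $c$ and $C$ denote positive constants that may change from line to line. The variation of a signed measure $\rho$ is $|\rho|$, and its total variation is $\|\rho\|$.

\section{Problem Statement}\label{sec:PS}
We consider the following two PFOCPs. In each, the period is either free or prescribed.\\[0.5em]
\textbf{Problem I.} Given $0<a<2q$ and $0<m<1$,
\[
\text{minimize } J=\av{qx^2-xu}\quad\text{subject to}\quad D_L^\alpha x=-ax+u,\quad u\in\V_m .
\]
The index rewards the power $xu$ delivered to a fractional relaxation element and penalizes its state.\\[0.5em]
\textbf{Problem II.} Given $\theta\in\R$ and $b,M>0$ with
\begin{equation}\label{eq:Mb}
M+2\sqrt b\,\cos\pi\alpha>0,
\end{equation}
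\[
\text{minimize } J=\tfrac12\av{x_1^2+M(|x_2-\theta|-1)^2+bu^2}\quad\text{subject to}\quad D_L^\alpha x_1=x_2,\quad D_L^\alpha x_2=u .
\]
For $M=2$ and $\theta=0$ this is the benchmark of \cite{Elg}, up to an additive constant, with the well $\frac14(x_2^2-1)^2$ replaced by its osculating parabolas at $\pm1$. Condition \eqref{eq:Mb} always holds if $\alpha\le1/2$. For $M=2$ it holds for every $\alpha$ if $b\le1$, which includes the value $b=0.2475$ used in \cite{Elg}.

Both problems reduce to an index of the form
\begin{equation}\label{eq:E}
E(v)=\sum_{k\in\Z}\Pi(\omega_k)\,|\hat v_k|^2 .
\end{equation}
The weight is $\Pi_L(\omega)=F\big(d_L(\omega),d_L(-\omega)\big)$, where $F$ stands for
\[
F_{\rm I}(\xi,\zeta)=\frac{q-a-(\xi+\zeta)/2}{(a+\xi)(a+\zeta)}\qquad\text{or}\qquad F_{\rm II}(\xi,\zeta)=-\frac{M\xi\zeta}{1+M\xi\zeta+b\,\xi^2\zeta^2}.
\]
In Problem I, Parseval's identity gives $J=E(u)$. In Problem II we write
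\[
(|x_2-\theta|-1)^2=\min_{v\in\{0,1\}}(x_2-\theta+1-2v)^2 .
\]
For a fixed on--off signal $v$, the resulting quadratic index has the unique minimizer
\begin{equation}\label{eq:gen}
\big(\hat x_{1,k},\hat x_{2,k},\hat u_k\big)=\frac{2M\,\bar d\,\hat v_k}{1+M|d|^2+b|d|^4}\,(1,d,d^2),\qquad d=d_L(\omega_k).
\end{equation}
Since $\av{v^2}=\av v$, the minimum equals
\begin{equation}\label{eq:red}
\tfrac M2(\theta-1)^2+2M\big(\theta\av v+E(v)\big).
\end{equation}
We call \eqref{eq:gen} the process \emph{generated} by $v$; in Problem I this term means the process with $u=v$. Exchanging the two minimizations shows that the solutions of Problem II are exactly the processes generated by the on--off signals that minimize \eqref{eq:red}.

\section{The Single-Crossing Theorem}\label{sec:SC}
For $\bl=(\ell_1,\ell_2)\in(0,\infty)^2$, let $\sigma=\ell_1+\ell_2$, and let $\cS=\ell_1\partial_1+\ell_2\partial_2$ be the scaling derivative. With $\gamma(y)=y\coth y$, define
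\begin{equation}\label{eq:dN}
\delta=\frac1{\coth\ell_1+\coth\ell_2}=\frac{\sinh\ell_1\sinh\ell_2}{\sinh\sigma},\qquad N=\delta-\cS\delta=\delta^2\big(\gamma'(\ell_1)+\gamma'(\ell_2)\big)>0 .
\end{equation}
The function $\delta$ and its Hessian appear in \cite{GLL2}, where the concavity of $\delta$ is the key fact. We need a different convexity property, which links $\delta$ to $N$.

\begin{thm}\label{thm:plane}
For every $\bl^0\in(0,\infty)^2$ there are real numbers $c_1,c_2,\lambda$, depending continuously on $\bl^0$, such that
\[
\Lambda(\bl)=c_1\ell_1+c_2\ell_2-\lambda\,\delta(\bl)-N(\bl)
\]
vanishes at $\bl^0$ and satisfies
\begin{equation}\label{eq:coer}
\Lambda(\bl)\ge c\,\sigma\min\{1,|\bl-\bl^0|^2\}\qquad\text{for all }\bl\in(0,\infty)^2 .
\end{equation}
Moreover, $\lambda=(\cS N/N)(\bl^0)-1$, and
\begin{equation}\label{eq:U}
U(w):=c_1w+c_2(1-w)-\lambda w(1-w)\ge c\qquad\text{for }0\le w\le1 .
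\end{equation}
The constant $c$ is locally uniform in $\bl^0$.
\end{thm}

\begin{proof}
\emph{Step 1: a change of variables.} The map $\bl\mapsto\bm X=\bl/\delta(\bl)$ preserves rays and has Jacobian $N/\delta^3>0$. Along each ray, $1/X_1+1/X_2$ decreases strictly from $1$ to $0$. The map is therefore a diffeomorphism onto the convex set
\[
\Omega=\{\bm X\in(0,\infty)^2:1/X_1+1/X_2<1\}.
\]
Regard $Z=-N/\delta$ as a function on $\Omega$. Let $\lambda-c_1X_1-c_2X_2$ be its tangent plane at the image $\bm X^0$ of $\bl^0$. Then $\Lambda/\delta$ is $Z$ minus this plane, so $\Lambda$ and $\nabla\Lambda$ vanish at $\bl^0$. The equation $(\cS-1)\Lambda(\bl^0)=0$ gives the formula for $\lambda$. Also, the Hessian of $Z$ at $\bm X^0$ is positive definite if and only if that of $\Lambda$ at $\bl^0$ is.

\emph{Step 2: the Hessian.} In this step and the next, all expressions are evaluated at $\bl=\bl^0$ after differentiation. The matrix $\mathbf H=-\nabla^2\delta$ has entries
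\[
H_{jj}=\frac{2\delta^2\coth\sigma}{\sinh^2\ell_j},\qquad H_{12}=-\frac{2\delta^2}{\sinh\sigma\,\sinh\ell_1\sinh\ell_2},
\]
so $H_{11}H_{22}=H_{12}^2\cosh^2\sigma$. Since $\nabla^2\cS=(\cS+2)\nabla^2$, we have $\nabla^2\Lambda=(\lambda-1-\cS)\mathbf H$. Put
\[
\gamma_j=\gamma(\ell_j),\qquad \nu=\frac{\ell_1\gamma''(\ell_1)+\ell_2\gamma''(\ell_2)}{\gamma'(\ell_1)+\gamma'(\ell_2)},\qquad A_j=\nu+2\gamma_j-2,\qquad \tau=\frac{\sigma}{\sinh\sigma\cosh\sigma}.
\]
By \eqref{eq:dN}, $\lambda-1=2\cS\delta/\delta+\nu-2$. Logarithmic differentiation of the entries of $\mathbf H$ then gives
\[
\Lambda_{jj}=H_{jj}(A_j+\tau),\qquad \Lambda_{12}=H_{12}\Big(\frac{A_1+A_2}2+\tau\cosh^2\sigma\Big),
\]
and therefore
\begin{equation}\label{eq:det}
\det\nabla^2\Lambda=H_{12}^2\big[A_1A_2\sinh^2\sigma-\sigma^2-(\gamma_1-\gamma_2)^2\big].
\end{equation}

\emph{Step 3: positivity.} Let $\eta(y)=y^2/\sinh^2y$. On $(0,\infty)$, $\eta$ decreases from $1$ and $\gamma$ increases from $1$. Direct calculation gives
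\[
y\gamma'=\gamma-\eta,\qquad y^2\gamma''=2(\gamma-1)\eta,\qquad \gamma-1<\gamma^2-\eta=y^2 .
\]
We also have the Wilker-type inequality $\gamma+\eta>2$, because
\[
(\gamma+\eta-2)\sinh^2y=\sum_{n\ge3}\Big(\frac n2-1\Big)\frac{(2y)^{2n}}{(2n)!}.
\]
It implies $2(\gamma-1)>\gamma-\eta$, that is, $y\gamma''>\eta\gamma'$. Assume by symmetry that $\ell_1\ge\ell_2$. Then $\nu>\eta(\ell_1)$, so $A_2>\eta(\ell_1)$ and $A_1>\eta(\ell_1)+2\gamma_1-2>\gamma_1$. Hence
\[
A_1A_2>\frac{\ell_1^2+(\gamma_1-1)\ell_1^2}{\sinh^2\ell_1}>\frac{\ell_1^2+(\gamma_1-1)^2}{\sinh^2\ell_1}>\frac{\sigma^2+(\gamma_1-\gamma_2)^2}{\sinh^2\sigma}.
\]
The diagonal entries of $\nabla^2\Lambda$ and its determinant \eqref{eq:det} are thus positive. As $\bl^0$ is arbitrary, the Hessian of $Z$ is positive definite throughout $\Omega$.

\emph{Step 4: the lower bounds.} On a small closed disk about $\bm X^0$ we have $\Lambda/\delta\ge c|\bm X-\bm X^0|^2$. Outside that disk, convexity gives $\Lambda/\delta\ge c|\bm X-\bm X^0|$, and hence $\Lambda/\delta\ge c(X_1+X_2)$. Multiplying by $\delta$ proves \eqref{eq:coer}, with a locally uniform constant. Finally, $\Lambda(\epsilon w,\epsilon(1-w))/\epsilon\to U(w)$ as $\epsilon\to0$ for $0<w<1$, so \eqref{eq:coer} implies \eqref{eq:U}.
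\end{proof}

The next theorem is the main result. Its proof cuts a potential at its critical points, as in \cite{Mul,CO,GLL2}, and compares slopes at equal heights, as in Kolmogorov's comparison theorem \cite{Kol}.

\begin{thm}\label{thm:cross}
Let $0<m<1$, $h>0$ and $v\in\V_m$, and define
\[
\Theta_h(\kappa)=\frac{R_v(\kappa)-r_m(\kappa h)}{\psi_m(\kappa h)} .
\]
If $v$ is not a translate of $p_{m,h}$, then $\Theta_h'(\kappa)<0$ for all $\kappa>0$. In particular, $R_v(\kappa)-r_m(\kappa h)$ has at most one zero, and it passes there from positive to negative values. The same holds with $\frac12(R_{v_1}+R_{v_2})$ in place of $R_v$, if $v_1,v_2\in\V$ have different means whose average is $m$.
\end{thm}

\begin{proof}
After rescaling time, it suffices to consider $\kappa=1$. For any $v\in\V$, let $w$ be the periodic solution of $w-w''=v$. Then $w'$ is Lipschitz, and $0<w<1$ unless $v\equiv0$ or $v\equiv1$. Parseval's identity gives
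\begin{equation}\label{eq:w}
\av w=\av v,\qquad R_v(1)=\av{w^2+w'^2},\qquad R_v'(1)=2\av{w'^2}.
\end{equation}

\emph{Step 1: the fastest arcs.} Let $0<w_-<w_+<1$, and put
\[
P(w)=\Big(\min\big\{w^2-w_-^2,\ (1-w)^2-(1-w_+)^2\big\}\Big)^{1/2},\qquad w_-\le w\le w_+ .
\]
The two expressions in the minimum agree at one point $w_s\in(w_-,w_+)$. Define $\bl$ by
\[
w_-\cosh\ell_2=w_s,\qquad (1-w_+)\cosh\ell_1=1-w_s .
\]
Both $w_-\sinh\ell_2$ and $(1-w_+)\sinh\ell_1$ equal $P(w_s)$, and adding the two displayed equations shows that $P(w_s)=\delta(\bl)$. In particular, $w_\pm$ are smooth functions of $\bl$.

The \emph{arc} $\bl$ is the $C^1$ function equal to $w_-\cosh t$ on $[0,\ell_2]$ and to $1-(1-w_+)\cosh(\sigma-t)$ on $[\ell_2,\sigma]$. It rises from $w_-$ to $w_+$ with slope $P(w)$, and its input $w-w''$ is $0$ on the first interval and $1$ on the second. Along the arc,
\begin{equation}\label{eq:arc}
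\int w\,dt=\ell_1,\quad\int(1-w)\,dt=\ell_2,\quad\int(w-w^2-w'^2)\,dt=\delta,\quad 2\int w'^2\,dt=N .
\end{equation}
For $v=p_{m,h}$, the function $w$ alternates between the arc $\bl^0=\frac h2(m,1-m)$ and its time reversal. By \eqref{eq:w} and \eqref{eq:arc},
\begin{equation}\label{eq:rd}
r_m(h)=m-\frac2h\,\delta(\bl^0),\qquad \psi_m(h)=\frac2h\,N(\bl^0).
\end{equation}
Apply Theorem \ref{thm:plane} at this $\bl^0$. By \eqref{eq:rd} and \eqref{eq:psi}, $\lambda=h\psi_m'(h)/\psi_m(h)<2$. Define
\[
\cL=U(w)-(2-\lambda)w'^2=c_1w+c_2(1-w)-\lambda(w-w^2-w'^2)-2w'^2 .
\]
By \eqref{eq:arc}, the integral of $\cL$ along the arc $\bl$ is $\Lambda(\bl)$.

\emph{Step 2: comparison with an arc.} Let $v\in\V$ have period $T$. A \emph{stretch} is a component of $\{w'\ne0\}$ in $\R/T\Z$. There are at most countably many stretches, and $w'$ vanishes at their endpoints. On a stretch where $w$ rises from $w_-$ to $w_+$,
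\[
(w^2-w'^2)'=2w'v\ge0,\qquad \big((1-w)^2-w'^2\big)'=-2w'(1-v)\le0 .
\]
Hence $|w'|\le P(w)$. Falling stretches are treated by reversing time. Let $\bl^i$ be the arc with the same extreme values as the $i$th stretch. Using $w$ as the variable of integration, we find that the integral of $\cL$ over this stretch is $\Lambda(\bl^i)+\Delta_i$, where
\begin{equation}\label{eq:def}
\Delta_i=\int_{w_-}^{w_+}\Big[U(w)\Big(\frac1{|w'|}-\frac1{P(w)}\Big)+(2-\lambda)\big(P(w)-|w'|\big)\Big]dw\ \ge0 .
\end{equation}
Therefore
\begin{equation}\label{eq:sum}
T\av\cL=\int_{\{w'=0\}}U(w)\,dt+\sum_i\big(\Lambda(\bl^i)+\Delta_i\big)\ \ge0 .
\end{equation}
By Theorem \ref{thm:plane}, equality holds exactly when $\{w'=0\}$ is a null set and every stretch is the arc $\bl^0$ or its reversal. The stretches then have length $h/2$ and tile the period, and they alternate in direction because $w$ is continuous. Thus $\av\cL=0$ if and only if $v$ is a translate of $p_{m,h}$.

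\emph{Step 3: conclusion.} By \eqref{eq:w},
\[
\av\cL=c_2+(c_1-c_2-\lambda)\av v+\lambda R_v(1)-R_v'(1).
\]
Suppose that $\av v=m$, and subtract the same identity for $p_{m,h}$. Since $\lambda=h\psi_m'(h)/\psi_m(h)$, we obtain
\begin{equation}\label{eq:LT}
\av\cL=\lambda\big(R_v(1)-r_m(h)\big)-\big(R_v'(1)-\psi_m(h)\big)=-\psi_m(h)\,\Theta_h'(1).
\end{equation}
This proves the assertion for $v$. Step 2 made no assumption on the mean, so averaging the identities for $v_1$ and $v_2$ proves the last assertion.
\end{proof}

\section{Global Optimality Analysis}\label{sec:GO}
We now study the index \eqref{eq:E} for weights of the form
\begin{equation}\label{eq:Pi}
\Pi(\omega)=\int_0^\infty\frac{\kappa^2}{\kappa^2+\omega^2}\,\rho(d\kappa),\qquad\text{so that}\qquad E(v)=\int_0^\infty R_v(\kappa)\,\rho(d\kappa).
\end{equation}
Here $\rho$ is a nonzero finite signed measure on $(0,\infty)$ such that, for some $\kappa_0>0$,
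\begin{equation}\label{eq:S}
\rho\ge0\ \text{ on }(0,\kappa_0),\qquad\rho(\{\kappa_0\})=0,\qquad\rho\le0\ \text{ on }(\kappa_0,\infty).
\end{equation}
The index of a pulse train is the explicit function
\begin{equation}\label{eq:e}
e_m(h)=E(p_{m,h})=m^2\Pi(0)+2\sum_{k\ge1}\Pi\Big(\frac{2\pi k}h\Big)\frac{\sin^2\pi km}{\pi^2k^2}.
\end{equation}
Since $|\Pi|\le\|\rho\|$, we have $|e_m(h)-e_{m'}(h)|\le2\|\rho\|\,|m-m'|^{1/2}$. The following theorem solves the free-period problem. The passage from a single crossing to an integral inequality is the classical device of \cite{KN}.

\begin{thm}\label{thm:free}
Suppose that \eqref{eq:Pi} and \eqref{eq:S} hold, and let $0<m<1$.
\begin{enumerate}[label=(\roman*)]
\item If $v\in\V_m$ is neither constant nor a pulse train, then $E(v)>e_m(h)$ for some $h>0$.
\item If $e_m'(h_*)=0$, then the translates of $p_{m,h_*}$ minimize $E$ on $\V_m$, and there are no other minimizers. In particular, $e_m$ has at most one stationary point.
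\item If $e_m$ has a stationary point for every $m\in(0,1)$, then $\mu(m)=\min\{E(v):v\in\V,\ \av v=m\}$ is continuous and strictly convex on $[0,1]$.
\end{enumerate}
\end{thm}

\begin{proof}
We have $he_m'(h)=\int\psi_m(\kappa h)\,\rho(d\kappa)$. By Theorem \ref{thm:cross} and \eqref{eq:S}, the difference $\Theta_h(\kappa)-\Theta_h(\kappa_0)$ has the sign of $\rho$. Hence, for all $v\in\V_m$ and $h>0$,
\begin{equation}\label{eq:id}
E(v)-e_m(h)=he_m'(h)\,\Theta_h(\kappa_0)+\int_0^\infty|\Theta_h(\kappa)-\Theta_h(\kappa_0)|\,\psi_m(\kappa h)\,|\rho|(d\kappa).
\end{equation}
The integral is positive unless $v$ is a translate of $p_{m,h}$. Taking $h=h_*$ proves (ii). If $v$ is not constant, then $m^2<R_v(\kappa_0)<m$, so we can choose $h$ with $\Theta_h(\kappa_0)=0$. This proves (i).

For (iii), let $v_1,v_2$ be minimizers with means $m_1\ne m_2$, and put $m=(m_1+m_2)/2$. By the last assertion of Theorem \ref{thm:cross}, the proof of (ii) gives $\frac12(E(v_1)+E(v_2))>\mu(m)$. Since $\mu(m)=\inf_he_m(h)$ is continuous, it is strictly convex.
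\end{proof}

\begin{rem}
Part (i) fails if $\rho$ may change sign twice. The weight
\[
\Pi(\omega)=\frac{(\omega^2-1)^2-\epsilon}{(\omega^2+1)(\omega^2+2)(\omega^2+3)}
\]
comes from three atoms with signs $+,-,+$ when $\epsilon$ is small. The series in \eqref{eq:e} is positive for $h\le\pi$. For $h\ge\pi$ it has a positive lower bound when $\epsilon=0$, and hence also for small $\epsilon>0$. Every pulse train of mean $m$ then costs more than $m^2\Pi(0)$, while $m+\min\{m,1-m\}\cos t$ costs less.
\end{rem}

A prescribed period $T$ is generally not a multiple of $h_*$. The next theorem shows that, for large $T$, the mismatch is always spread evenly over the period.

\begin{thm}\label{thm:fixed}
Suppose that \eqref{eq:Pi} and \eqref{eq:S} hold and that $e_m'(h_*)=0$. Let $K$ satisfy
\[
m,\ 1-m,\ h_*,\ \kappa_0\in[1/K,K],\qquad\|\rho\|\le K,\qquad|\rho|\big([\kappa_0+1/K,K]\big)\ge1/K .
\]
There is $T_0$, depending only on $K$, such that for $T\ge T_0$ the index $E$ attains its minimum on $\V_m^T$, and every minimizer is a pulse train of period $T/n$ with $n\in\{\lfloor T/h_*\rfloor,\lceil T/h_*\rceil\}$.
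\end{thm}

\begin{proof}
Such a $K$ exists, because $e_m'(h_*)=0$ forces $\rho$ to have a negative part. All constants below depend only on $K$. Let $I=[\kappa_0,\kappa_0+1/K]$ and $v\in\V_m^T$.

\emph{Step 1: counting the pulses.} We claim that there is $\epsilon_0>0$ with the following property. If $T\ge1$, $\kappa\in I$, $h\in[h_*/2,2h_*]$ and $\epsilon:=|\Theta_h'(\kappa)|\le\epsilon_0/T$, then some positive integer $n$ satisfies
\begin{equation}\label{eq:quant}
|T/n-h|\le C\sqrt\epsilon,\qquad|R_v(\kappa)-r_m(\kappa T/n)|\le C\epsilon .
\end{equation}
Rescaling to $\kappa=1$ changes $T$, $h$ and $\epsilon$ by bounded factors. By \eqref{eq:LT}, the sum \eqref{eq:sum} is $O(T\epsilon)$. Both $U$ and $2-\lambda$ have positive lower bounds. So by \eqref{eq:def}, the integrals of $1,w,w^2,w'^2$ over the $i$th stretch differ by $O(\Delta_i)$ from those along the arc $\bl^i$.

Call a stretch \emph{good} if $|\bl^i-\bl^0|\le\frac12\min\{\ell_1^0,\ell_2^0\}$. By \eqref{eq:coer} and \eqref{eq:U}, the complement of the good stretches has measure $O(T\epsilon)$, and
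\[
\sum_{\rm good}|\bl^i-\bl^0|^2=O(T\epsilon).
\]
The extreme values of each good stretch are therefore within $O(\sqrt{\epsilon_0})$ of those of the arc $\bl^0$. Since $|w'|\le1$, the function $w$ changes by $O(\epsilon_0)$ between consecutive good stretches. For small $\epsilon_0$, the good stretches must then alternate in direction. Their number is thus an even integer $2n$, comparable to $T$.

Let $\bar\bl$ be the average of the good $\bl^i$, so that $|\bar\bl-\bl^0|=O(\sqrt\epsilon)$. Integrating $w$ and $1-w$ over a period and using \eqref{eq:arc} gives $\bar\bl=\frac T{2n}(m,1-m)+O(\epsilon)$. This proves the first bound in \eqref{eq:quant}. Integrating $w-w^2-w'^2$, expanding $\delta$ to second order about $\bar\bl$, and using \eqref{eq:rd}, we get
\[
T\big(m-R_v(1)\big)=\sum_{\rm good}\delta(\bl^i)+O(T\epsilon)=2n\,\delta(\bar\bl)+O(T\epsilon)=T\big(m-r_m(T/n)\big)+O(T\epsilon).
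\]
This is the second bound.

\emph{Step 2: rigidity.} Put $B_h=\int_I|\Theta_h'|\,d\kappa$. For $h\in[h_*/2,2h_*]$, Eq.~\eqref{eq:id} gives
\begin{equation}\label{eq:B}
E(v)-e_m(h)\ge he_m'(h)\,\Theta_h(\kappa_0)+cB_h ,
\end{equation}
and \eqref{eq:psi} gives $|e_m''(h)|\le C$. Suppose that $E(v)\le e_m(T/j)$ for every positive integer $j$, and let $T$ be large. Then $E(v)\le e_m(h_*)+CT^{-2}$, so $B_{h_*}\le CT^{-2}$. Hence $|\Theta_{h_*}'(\kappa_1)|\le CT^{-2}$ at some $\kappa_1\in I$. Step 1 provides $n$ such that $h=T/n$ satisfies
\[
|h-h_*|\le CT^{-1},\qquad|\Theta_h(\kappa_1)|\le CT^{-2}.
\]
Apply \eqref{eq:B} with this $h$. Its left side is nonpositive, $|e_m'(h)|\le C/T$, and $|\Theta_h(\kappa_0)|\le|\Theta_h(\kappa)|+B_h$ for $\kappa\in I$. For large $T$ it follows that
\begin{equation}\label{eq:boot}
B_h\le CT^{-1}|\Theta_h(\kappa)|\qquad\text{for all }\kappa\in I .
\end{equation}
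Taking $\kappa=\kappa_1$ gives $B_h\le CT^{-3}$.

Now choose $\kappa_2\in I$ with $|\Theta_h'(\kappa_2)|\le KB_h$, and apply Step 1 again. The new integer $n'$ satisfies $|T/n'-T/n|\le CT^{-3/2}$. Distinct numbers $T/j$ near $h_*$ are at least $c/T$ apart, so $n'=n$. The second bound in \eqref{eq:quant} then gives $|\Theta_h(\kappa_2)|\le CB_h$, and \eqref{eq:boot} gives $B_h\le CB_h/T$. Thus $B_h=0$, and $v$ is a translate of $p_{m,T/n}$ by Theorem \ref{thm:cross}.

Finally, by Theorem \ref{thm:free}(ii), $e_m$ decreases strictly on $(0,h_*]$ and increases strictly on $[h_*,\infty)$. So the best $n$ is one of the two stated integers.
\end{proof}

Theorem \ref{thm:cross} also applies to pure powers of the frequency. For a periodic $v$, write $\|v\|_\beta^2=\sum_{k\ne0}|\omega_k|^{2\beta}|\hat v_k|^2$.

\begin{thm}\label{thm:interp}
Let $0<m<1$ and $-1<\beta<\beta'<1/2$, with $\beta,\beta'\ne0$. Every on--off signal $v\in\V_m$ with $\|v\|_{\beta'}<\infty$ satisfies
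\[
\left(\frac{\|v\|_\beta}{\|p_{m,1}\|_\beta}\right)^{1/\beta}\le\left(\frac{\|v\|_{\beta'}}{\|p_{m,1}\|_{\beta'}}\right)^{1/\beta'},
\]
with equality if and only if $v$ is a pulse train.
\end{thm}

\begin{proof}
For $p_{m,h}$ both sides equal $1/h$. Suppose that $v$ is not a pulse train. Since $\sum_k|\hat v_k|^2=m$, termwise integration of \eqref{eq:R} gives
\[
\|v\|_\beta^2=\frac{2|\sin\pi\beta|}\pi\int_0^\infty\kappa^{2\beta-1}\left\{\begin{array}{ll}R_v(\kappa)-m^2,&\beta<0\\ m-R_v(\kappa),&\beta>0\end{array}\right\}d\kappa ,
\]
and likewise for $\beta'$. Choose $h$ with $\|p_{m,h}\|_\beta=\|v\|_\beta$, and put $Q(\kappa)=R_v(\kappa)-r_m(\kappa h)$. Then $\int Q\,\kappa^{2\beta-1}d\kappa=0$. By Theorem \ref{thm:cross}, $Q$ is positive before some $\kappa_1$ and negative after it. Consequently,
\[
\int_0^\infty Q\,\kappa^{2\beta'-1}d\kappa=\int_0^\infty Q\,\kappa^{2\beta-1}\big(\kappa^{2(\beta'-\beta)}-\kappa_1^{2(\beta'-\beta)}\big)\,d\kappa<0 .
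\]
Thus $\|v\|_{\beta'}-\|p_{m,h}\|_{\beta'}$ has the sign of $\beta'$, and the right side of the inequality exceeds $1/h$.
\end{proof}

For $\beta<0<\beta'$, the quantities $\|v\|_{\beta'}^2$ and $\|v\|_\beta^2$ are, up to constant factors, the fractional perimeter and the Riesz energy per unit length of the set $\{v=1\}$ in a neutralizing background. By Theorem \ref{thm:interp}, every positive combination of the two has a unique minimizer, up to translation, among periodic sets of density $m$. It consists of equal and equally spaced intervals.

\section{Exact Solutions of the PFOCPs}\label{sec:ES}
We first show that both PFOCPs satisfy the sign condition.

\begin{thm}\label{thm:rho}
In Problems I and II, for $L=\infty$ and for all sufficiently large finite $L$, there is a nonzero finite measure $\rho_L$ satisfying \eqref{eq:S} that represents $\Pi_L(\omega)$ through \eqref{eq:Pi}. The representation holds for all $\omega\in\R$ if $L=\infty$, and for all $\omega\in(2\pi/L)\Z$ otherwise. As $L\to\infty$, $\|\rho_L-\rho_\infty\|\to0$ and the points of sign change converge.
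\end{thm}

\begin{proof}
On the plane cut along $(-\infty,0]$, define $\phi_\infty(s)=s^\alpha$ and
\[
\phi_L(s)=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{s\,y^{\alpha-1}(1-e^{-yL})}{s+y}\,dy .
\]
The identity $\tau^{-\alpha}/\Gamma(1-\alpha)=\frac{\sin\pi\alpha}\pi\int_0^\infty y^{\alpha-1}e^{-y\tau}dy$ shows that $d_L(\omega)=\phi_L(i\omega)$ whenever $e^{i\omega L}=1$. It also shows that
\[
\phi_L(s)-s^\alpha=-\frac1{\Gamma(1-\alpha)}\int_0^\infty(L+\tau)^{-\alpha}\,s\,e^{-s\tau}\,d\tau\qquad(\Re s>0).
\]
Turning the path to the ray $\arg\tau=-\frac34\arg s$ continues this function analytically to $|\arg s|\le5\pi/4$. On that ray, $|L+\tau|\ge L\sin(\pi/16)$ and $|\arg(s\tau)|\le5\pi/16$. Hence
\begin{equation}\label{eq:phi}
|\phi_L(s)-s^\alpha|\le CL^{-\alpha}\qquad\text{for }|\arg s|\le5\pi/4 .
\end{equation}

For $|\arg z|\le\pi$, put $\xi=\phi_L(i\sqrt z)$, $\zeta=\phi_L(-i\sqrt z)$ and $f(z)=F(\xi,\zeta)$. Then $f(\omega^2)=\Pi_L(\omega)$ at the stated frequencies, and $f(\bar z)=\overline{f(z)}$. For $L=\infty$, the numbers $\xi$, $\zeta$ and $\xi\zeta=z^\alpha$ lie in the closed sector of arguments at most $\pi\alpha$ in modulus. This sector does not contain $-a$. By \eqref{eq:Mb}, it contains no zero of $1+MX+bX^2$ either. Therefore, in the respective problems,
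\[
|a+\xi|,\ |a+\zeta|\ge c(1+|z|^{\alpha/2}),\qquad|1+M\xi\zeta+b\,\xi^2\zeta^2|\ge c(1+|z|^{2\alpha}).
\]
By \eqref{eq:phi}, these bounds persist for large $L$. So $f$ is holomorphic off the cut, continuous up to both sides of it, and bounded by $C(1+|z|)^{-\alpha/2}$. Cauchy's formula on a keyhole contour gives \eqref{eq:Pi} for $\omega\ne0$, with
\[
\rho_L(d\kappa)=-\frac2{\pi\kappa}\,\Im f(-\kappa^2+i0)\,d\kappa .
\]
On the upper side of the cut, $\zeta=\phi_L(\kappa)>0$ and $\Im\xi=\sin(\pi\alpha)\,\kappa^\alpha(1-e^{-\kappa L})>0$. There,
\[
-\Im F_{\rm I}=\frac{\Im\xi}{|a+\xi|^2}\Big(\frac q{a+\zeta}-\frac12\Big),\qquad-\Im F_{\rm II}=\frac{M\zeta\,\Im\xi\,\big(1-b\,\zeta^2|\xi|^2\big)}{|1+M\xi\zeta+b\,\xi^2\zeta^2|^2}.
\]
Both densities are bounded by $C\kappa^{\alpha-1}/(1+\kappa^{2\alpha})$. Dominated convergence gives $\|\rho_L-\rho_\infty\|\to0$ and extends \eqref{eq:Pi} to $\omega=0$.

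In Problem I, $\zeta$ increases from $0$ to $\infty$, so the sign changes once, where $\zeta=2q-a$. In Problem II, \eqref{eq:phi} shows that $b\,\zeta^2|\xi|^2$ is below $1$ for small $\kappa$ and above $1$ for large $\kappa$, uniformly in large $L$. By Cauchy's estimates it converges to $b\kappa^{4\alpha}$ in $C^1$ on compact subsets of $(0,\infty)$. It therefore crosses $1$ exactly once. In both cases the crossing point converges as $L\to\infty$.
\end{proof}

The following theorem gives the exact solutions. In it, $e_m$ is the series \eqref{eq:e} with $\Pi=\Pi_\infty$.

\begin{thm}\label{thm:exact}
Let $L=\infty$ and let the period be free. Under the assumptions of Section \ref{sec:PS}, each of Problems I and II has exactly one solution up to a time shift.
\begin{enumerate}[label=(\roman*)]
\item In Problem I, the optimal control is $p_{m,h_*}$, where $h_*$ is the only zero of $e_m'$.
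\item In Problem II, there is $\theta_*\in(0,1)$, depending on $\alpha$, $b$ and $M$, such that the solution is the steady state $x_1=x_2=u=0$ for $|\theta|\ge\theta_*$. For $|\theta|<\theta_*$ it is the process \eqref{eq:gen} generated by $p_{m_*,h_*}$, where $(m_*,h_*)\in(0,1)\times(0,\infty)$ is the unique minimizer of $\theta m+e_m(h)$. For $\theta=0$, we have $m_*=1/2$ and the optimal value is
\[
\frac M2-\frac{4M^2}{\pi^2}\max_{\omega>0}\sum_{k=1,3,5,\dots}\frac1{k^2\big(M+b(k\omega)^{2\alpha}+(k\omega)^{-2\alpha}\big)} .
\]
The sum has exactly one stationary point, namely $\omega=2\pi/h_*$.
\end{enumerate}
\end{thm}

\begin{proof}
We first check that $e_m$ has a stationary point for every $m\in(0,1)$. In Problem II, $e_m$ is negative and tends to $0$ as $h\to0$ and as $h\to\infty$, so it has a minimum. In Problem I, $\Pi_\infty(\omega)$ is negative for large $|\omega|$ and tends to $0$. Hence $e_m$ approaches its limit at $h=0$ from below. Moreover, $|\Pi_\infty(\omega)-\Pi_\infty(0)|\le C|\omega|^\alpha$, and
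\[
\lim_{\omega\to0}\frac{\Pi_\infty(\omega)-\Pi_\infty(0)}{|\omega|^\alpha}=-\frac{2q-a}{a^3}\cos\frac{\pi\alpha}2<0 .
\]
Since $\sum k^{\alpha-2}<\infty$, dominated convergence in \eqref{eq:e} shows that $h^\alpha(e_m(h)-e_m(\infty))$ has a negative limit. So $e_m$ also approaches its limit at infinity from below, and again has a minimum. Theorems \ref{thm:rho} and \ref{thm:free} now give (i).

In Problem II, by \eqref{eq:red} and Theorem \ref{thm:free}(ii), it remains to minimize $\theta m+\mu(m)$ over $[0,1]$. The minimizer is unique by Theorem \ref{thm:free}(iii). Since $\Pi_\infty(0)=0$, we have $\mu(m)=\mu(1-m)$ and $\mu(0)=0$. The minimizer is therefore interior exactly when $|\theta|<\theta_*:=-\mu'(0^+)$, and it equals $1/2$ for $\theta=0$. The bounds $-mM/(M+2\sqrt b)\le\mu(m)<0$ on $(0,1)$ give $0<\theta_*<1$. A constant $v$ generates the steady state. The formula for the optimal value follows from \eqref{eq:red} and \eqref{eq:e}.
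\end{proof}

The optimal period in Problem I is an effect of memory. For $\alpha=1$ the weight is $(q-a)/(a^2+\omega^2)$, so $e_m$ is monotone and no finite period is singled out. We turn next to finite memory.

\begin{thm}\label{thm:sliding}
Consider Problem I, or Problem II with $|\theta|<\theta_*$. There are constants $T_0$ and $C$, depending only on the parameters other than $L$ and $T$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For a prescribed period $T\ge T_0$ and $L\in\{T,2T,3T,\dots\}\cup\{\infty\}$, a solution exists, and every solution is generated by a pulse train.
\item For every $L>0$, the optimal pulse train of Theorem \ref{thm:exact} generates a process whose index is within $CL^{-\alpha}$ of the infimum over all periods.
\end{enumerate}
\end{thm}

\begin{proof}
Let $p_{m_*,h_*}$ be the optimal pulse train of Theorem \ref{thm:exact}. In (i), all frequencies $\omega_k$ lie in $(2\pi/L)\Z$ when $L$ is finite, so Theorem \ref{thm:rho} represents $E$ by $\rho_L$. As $m\to m_*$ and $L\to\infty$, the function $\int r_m(\kappa h)\,\rho_L(d\kappa)$ converges to $e_{m_*}(h)$ uniformly in $h$. It therefore has a stationary point in $[h_*/2,2h_*]$ for all large $L$ and all $m$ in a closed neighborhood $\mathcal N\subset(0,1)$ of $m_*$. Theorem \ref{thm:fixed} applies to all these $m$ and $L$ with one constant $K$. This proves (i) for Problem I.

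In Problem II, the function $\theta m+\mu(m)$ exceeds its minimum by a fixed amount outside $\mathcal N$. Since $\|\rho_L-\rho_\infty\|\to0$, for large $T$ every signal with mean outside $\mathcal N$ is worse than the pulse train with duty ratio $m_*$ and period $T/\lceil T/h_*\rceil$. For each mean in $\mathcal N$, all minimizers are pulse trains. Only finitely many periods $T/n$ occur, so the minimum over $\mathcal N$ is attained by continuity. This completes (i).

For (ii), both functions $d\mapsto F(d,\bar d)$ are Lipschitz on $\Re d\ge0$. By \eqref{eq:dL}, $|\Pi_L-\Pi_\infty|\le CL^{-\alpha}$ on $\R$. Replacing $\Pi_\infty$ by $\Pi_L$ thus changes $E(v)$ by at most $CL^{-\alpha}$ for every $v\in\V$.
\end{proof}

Finally, we replace $D_L^\alpha$ by the classical Caputo derivative on $[0,\infty)$ and drop periodicity. The state equations are understood in their Volterra integral form. Let $g$ be the integrand of $J$, and let $J_*$ be the optimal value in Theorem \ref{thm:exact}.

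\begin{thm}\label{thm:caputo}
Consider the Caputo version of Problem I or II, with any initial state. In Problem I, admit all measurable $u$ with $0\le u\le1$ and $S^{-1}\int_0^Su\,dt\to m$ as $S\to\infty$. In Problem II, admit all locally square integrable $u$. Then
\[
\liminf_{S\to\infty}\frac1S\int_0^Sg\,dt\ \ge\ J_* ,
\]
and some admissible control makes the average converge to $J_*$.
\end{thm}

\begin{proof}
We use the following standard facts \cite{GKMR}. For $a>0$, the Caputo equation $D^\alpha y+ay=f$ has the solution $y=y(0)Y+k*f$. Here $Y$ is the Mittag-Leffler relaxation function, which decreases from $1$ to $0$, and $k\in L^1(0,\infty)$ has Laplace transform $1/(a+s^\alpha)$.

In Problem I, put $f=u$. In Problem II, put $f=x_1+2x_2+u$ and $y=x_1+x_2$, so that $D^\alpha y+y=f$ and $D^\alpha x_1+x_1=y$. Extend $f$ by zero to $t<0$. In both cases the vector of states and control equals $\cK*f$ plus a bounded term tending to zero, where $\cK$ is a vector of finite measures on $[0,\infty)$. For a periodic $\tilde f$ on $\R$, the process $\cK*\tilde f$ solves the state equations with $L=\infty$.

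We may assume that the lower limit is finite. Let $S\to\infty$ along a sequence that realizes it. Then $\int_0^Sf^2\,dt=O(S)$. Among the last $\lfloor S^{1/3}\rfloor$ consecutive intervals of length $S^{1/3}$ in $[0,S]$, there is one on which $\int f^2\,dt=O(S^{2/3})$. Let $T$ be its right endpoint, so $T/S\to1$, and let $\tilde f$ be the $T$-periodic extension of $f|_{[0,T]}$. For $0\le t\le T$,
\[
(\cK*\tilde f-\cK*f)(t)=\int\tilde f(t-\tau)\,\mathbf 1_{\{t<\tau\}}\,\cK(d\tau).
\]
The $L^2(0,T)$ norm of the integrand is $O(S^{1/3})$ for $\tau\le S^{1/3}$ and $O(S^{1/2})$ for all $\tau$. Since $\cK$ is finite, the left side has norm $o(S^{1/2})$.

On admissible values, $g$ is bounded below and its local Lipschitz constant grows at most linearly. Hence $\int_0^Sg\,dt\ge T\tilde J-o(S)$, where $\tilde J$ is the index of the periodic process $\cK*\tilde f$. In Problem II, $\tilde J\ge J_*$. In Problem I, $\tilde J\ge\mu(\av{\tilde f})$, which tends to $\mu(m)=J_*$. This proves the inequality.

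To attain it, let $f_*$ be the function $f$ of the optimal periodic process. Take $u=f_*$ in Problem I, and the feedback $u=f_*-x_1-2x_2$ in Problem II. Since $\cK$ is finite, the mean square over $[0,S]$ of the difference between the resulting process and the periodic one tends to zero.
\end{proof}

\section{Conclusion}\label{sec:C}
This study proved that the filtered power of a periodic signal with values in $[0,1]$ crosses that of a pulse train with the same mean at most once. For quadratic indices satisfying the sign condition \eqref{eq:S}, any solution of the scalar equation $e_m'(h)=0$ therefore gives the unique global optimum among signals of all periods with mean $m$. The same theorem gives the sharp inequality of Theorem \ref{thm:interp}. For Problems I and II with infinite memory and free period, it yields unique solutions as explicit Fourier series, and their values cannot be improved by any admissible long-run operation of the Caputo system. These solutions provide exact nonconvex test cases for numerical methods such as that of \cite{Elg}, and Theorem \ref{thm:sliding} controls the effect of a finite memory length.

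\section{Future Work}\label{sec:FW}
Three questions remain open. The first is whether Theorem \ref{thm:fixed} holds for every $T>0$. The second is whether pulse trains are exactly optimal when the memory length is large but not a multiple of the period; here we have only the error bound of Theorem \ref{thm:sliding}(ii). The third is the benchmark with its quartic well for all control weights, since our reduction to on--off signals requires the well to be the minimum of two parabolas of equal curvature.

\end{document}
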